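# A Faster Interior-Point Method for Monotone Linear Complementarity Problems with Small Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an interior-point method for monotone linear complementarity problems in which each sparse factorization is reused for many single-component corrections. The method is randomized, works in exact arithmetic, and needs a bound on the size of some solution. Given a tree decomposition of width $\tau$ for the $n\times n$ matrix, it uses $\tilde O(n\tau^{\omega-1})$ expected operations per bit of accuracy, where $\omega$ is the matrix multiplication exponent. Up to logarithms, this is the cost of solving one linear system by fast elimination. With efficiently computable separators of size $O(n^\alpha)$ the bound is $\tilde O(n^{1+\alpha}+n^{\omega\alpha})$, and for planar sparsity patterns it is $O(n^{1.441})$. To our knowledge the first and third bounds, and the second for $\alpha>1/2$, are new even for linear programming.

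## 1 Introduction

The subject of this paper is the monotone linear complementarity problem (LCP): given $q\in\mathbb R^n$ and a positive semidefinite, possibly nonsymmetric, matrix $M$, find $(x,y)$ such that

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

The *graph of $M$* joins distinct indices $i$ and $j$ when $M_{ij}$ or $M_{ji}$ is nonzero. If this graph has small separators, the matrices arising in an interior-point method are cheap to factor. We ask how close the cost of solving (1) can be brought to the cost of one such factorization.

Our starting point is the method of Wright and Zhang [18]. It follows each factorization with a loop, called **improve**, that reuses the factors. This raises the local order of convergence but leaves the global bound unchanged. For a global gain, we design a loop that makes substantial progress far from the solution and does not pay for a back solve on each pass.

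The following model explains the idea. Let $(x,y)>0$ satisfy $y=Mx+q$, and write $X=\mathrm{diag}(x)$, $Y=\mathrm{diag}(y)$, and $e=(1,\dots,1)^T$. For $s\in\mathbb R^n$, solve

$$\begin{bmatrix}M&-I\\Y&X\end{bmatrix}\begin{bmatrix}u\\v\end{bmatrix}=\begin{bmatrix}0\\XY(s-2e)\end{bmatrix}. \tag{2}$$

With $z=X^{-1}u-Y^{-1}v$, we have

$$x_j+u_j=x_j(s_j+z_j)/2,\qquad y_j+v_j=y_j(s_j-z_j)/2. \tag{3}$$

The step therefore preserves positivity and multiplies $x_jy_j$ by $c_j^2>0$ exactly when $s_j$ equals $\varphi_j(z_j):=(z_j^2+4c_j^2)^{1/2}$. Consider the process

$$ds_j/dt=s_j\,(\varphi_j(z_j)-s_j). \tag{4}$$

The accumulated error $\int(\varphi_j(z_j)-s_j)\,dt$ is the change in $\log s_j$, so averaging over a time $O(\log n)$ should give a good step. Component $j$ needs attention at a rate proportional to its size, and monotonicity limits the sum of the sizes. Each correction touches only one path of the elimination tree. The difficulty is that changing one $s_j$ moves all of $z$, and we cannot afford to recompute $z$.

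Our bounds count exact arithmetic operations, comparisons, square roots, and random bits. We fix $\omega\in[2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. One may take $\omega=2.372$ [1], or any $\omega>9/4$ by the preprint [16]. Suppose that we know $R\ge1$ such that some solution has $\|x^*\|_\infty\le R$. For $\epsilon\in(0,1)$, we compute an *$\epsilon$-solution*, meaning a pair with

$$(x,y)>0,\qquad x^Ty\le\epsilon,\qquad \|y-Mx-q\|_1\le\epsilon .$$

Up to powers of $\log n$, the expected cost is the last column below multiplied by

$$\mathcal L=\log\big(2nR(1+\|M\|_\infty+\|q\|_\infty)/\epsilon\big).$$

| Graph of $M$ | One factorization | Earlier bounds for linear programs | This paper |
|---|---|---|---|
| given tree decomposition of width $\tau$ | $n\tau^{\omega-1}$ | $n\tau^{(\omega+1)/2}$ [10] | $n\tau^{\omega-1}$ |
| $\alpha$-separable, $\frac12\le\alpha<1$ | $n^{\omega\alpha}$ | $n^{1/2+2\alpha}$ [7], $n^\omega$ [17] | $n^{1+\alpha}+n^{\omega\alpha}$ |
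| planar, or $\frac12$-separable | $n^{\omega/2}$ | $n^{3/2}$ [7] | $n^{5/4+1/(10-2\omega)}$ |

Here a graph is *$\alpha$-separable* if every $k$-vertex subgraph can be split, in nearly linear expected time and by deleting $O(k^\alpha)$ vertices, into two nonadjacent parts with at most $2k/3$ vertices each. Examples are planar graphs, with $\alpha=1/2$ [14], and three-dimensional grids, with $\alpha=2/3$ [15].

Section 2 states the algorithm, and Section 3 proves its convergence. Section 4 shows how to run the inner loop without forming $z$ at each step. The main theorems are in Section 5, and related work is discussed in Section 6.

Throughout, $\tilde O$ hides powers of $\log n$, and $a_+=\max(a,0)$. An index set used as a subscript selects a subvector or submatrix.

## 2 The Algorithm

There are two parameters: a step size $\beta\in[1/(12\sqrt n),\,1/12]$, and a power of two $T\in[64,64n]$ that controls the number of full back solves. For $\lambda>0$ and $(x,y)>0$, put

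$$\pi_j=x_jy_j,\qquad d_j=(\lambda/\sqrt{\pi_j}-1)_+ .$$

The neighborhood $\mathcal N(\lambda)$ consists of the pairs $(x,y)>0$ with

$$y=Mx+q,\qquad x^Ty\le3n\lambda^2,\qquad \|d\|_\infty\le1,\qquad \|d\|_2^2\le\beta^2n .$$

A starting point is supplied in Section 3. At a point of $\mathcal N(\lambda)$ we use the targets

$$\nu_j=\max\{(1-\beta)\lambda,\ (1-2\beta)\sqrt{\pi_j}\},\qquad c_j=2\nu_j/\sqrt{\pi_j}-1. \tag{5}$$

Eliminating $v$ from (2) gives

$$z=Q(s-2e),\qquad Q=2X^{-1}H^{-1}Y-I,\qquad H=M+X^{-1}Y. \tag{6}$$

The main loop is as follows.

> **Given** $\lambda>0$ and $(x,y)\in\mathcal N(\lambda)$;
>
> **while** $3n\lambda^2>\epsilon$
> &emsp;factor $H$ and compute $c$ from (5);
> &emsp;$\bar s\leftarrow$ **improve**;
> &emsp;solve (2) with $s=\bar s$;
> &emsp;$(x,y)\leftarrow(x,y)+\frac12(u,v)$; $\ \lambda\leftarrow(1-\beta)\lambda$;
> **end while.**

The procedure **improve** discretizes (4) with a separate clock for each component. Put $\Phi=208\beta^2n>1$. Let $\Theta$, and then $J$, be the least positive integers with

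$$\Theta\ge104\ln(1+2\Phi\Theta),\qquad 2^J\ge\max\{T,\ 4\Phi\Theta(16J+8)\},$$

and set $\Delta=2^{-J}$ and $\theta=1/(16J+8)$. Both $\Theta$ and $J$ are $O(\log n)$, and $2^J=\tilde O(\Phi+T)$.

Time runs from $0$ to $\Theta$. The vector $s(t)$ changes only at multiples of $\Delta$, and its value at such a time is the value after the change. We write $\sigma(t)=s(t)-2c$ and define $z(t)$ by (6). A *window* is an interval $[i2^{-l},(i+1)2^{-l}]\subset[0,\Theta]$, with $i,l$ integers and $\Delta\le2^{-l}<1/T$.

> **improve**
>
> $s\leftarrow2c$; $\ t_j\leftarrow0$ for all $j$;
> **for** $t=\Delta,2\Delta,\dots,\Theta$
> &emsp;**if** $t$ is a multiple of $1/T$ **then** $\mathcal A\leftarrow\{1,\dots,n\}$
> &emsp;**else** $\mathcal A\leftarrow\{j:\ |\int_I\sigma_j|>\theta$ or $|\int_Iz_j|>\theta$ for some window $I$ ending at $t\}$;
> &emsp;**for** $j\in\mathcal A$ (*revise* $j$)
> &emsp;&emsp;$\ell\leftarrow t-t_j$; $\ \bar z\leftarrow\ell^{-1}\int_{t_j}^tz_j$; $\ a\leftarrow\ell(\varphi_j(\bar z)-s_j)$;
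> &emsp;&emsp;$s_j\leftarrow s_j(1+a+a^2)$; $\ t_j\leftarrow t$;
> &emsp;**end for**
> **end for**
> **return** $\bar s=\Theta^{-1}\int_0^\Theta s$.

This procedure is deterministic. Randomness will be used only to find the sets $\mathcal A$ quickly.

**Lemma 2.1** *Let $(x,y)\in\mathcal N(\lambda)$ and $w_j=4\pi_j/\lambda^2$. Then $w_j\ge1$ and $2/3\le c_j\le3$. Moreover, for every $s$,*

$$\sum_jw_j(c_j-1)^2\le\Phi,\qquad \sum_jw_jz_j^2\le\sum_jw_j(s_j-2)^2. \tag{7}$$

*Proof.* Since $d_j\le1$, we have $w_j\ge1$. From (5), $-4\beta\le c_j-1\le2d_j$. Because $\pi_j\le\lambda^2$ when $d_j>0$,

$$\sum_j\pi_j(c_j-1)^2\le16\beta^2x^Ty+4\lambda^2\|d\|_2^2\le52\beta^2n\lambda^2,$$

which is the first inequality in (7). The second follows from $\sum_j\pi_j((s_j-2)^2-z_j^2)=4u^TMu\ge0$. ∎

## 3 Global Convergence

Call the interval between two consecutive values of $t_j$ a *spell* of $j$. Let $\bar z_j(t)$ be the mean of $z_j$ over the spell containing $t$, and put

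$$\rho_j=\varphi_j(\bar z_j)-s_j,\qquad D_j=\rho_j^2+(z_j-\bar z_j)^2 .$$

Note that $\rho_j\ge-\sigma_j$, since $\varphi_j\ge2c_j$.

**Lemma 3.1** *Throughout **improve** we have $\sigma\ge0$, and every revision has $|a|\le1/4$. In addition,*

$$\int_0^\Theta\frac{s_j^2-z_j^2}{4}\le c_j^2\,\Theta\qquad\text{for all }j, \tag{8}$$

$$\sum_j\Big(\int_0^\Theta\sigma_j+\frac12\sigma_j(\Theta)+\frac18\int_0^\Theta D_j\Big)\le\Phi\Theta. \tag{9}$$

*Proof.* We show by induction over multiples of $\Delta$ that

$$\sigma\ge0,\qquad w^T\sigma\le3\Phi\Theta. \tag{10}$$

This holds at time $0$. Whenever it holds, (7) and the triangle inequality give

$$|z_j|\le\Big(\sum_iw_i\sigma_i^2\Big)^{1/2}+2\sqrt\Phi\le w^T\sigma+2\sqrt\Phi\le4\Phi\Theta .$$

Hence $\Delta\sigma_j\le\theta$ and $\Delta|z_j|\le\theta$.

Assume (10) at all times before $t$. Fix $j$, let $t_j<t$ be the start of its current spell, and put $\ell=t-t_j\le1/T$. The interval $[t_j,t-\Delta]$ splits into at most $2J$ windows, at most two of each length. None of them caused a revision of $j$. Adding the last interval of length $\Delta$, we find that $\ell\sigma_j$ and $|\int_{t_j}^tz_j|$ are at most $(2J+1)\theta=1/8$. Also $2c_j\ell\le6/T\le1/8$. Thus a revision of $j$ at time $t$, whether or not it actually occurs, would have

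$$\ell s_j\le1/4,\qquad \ell\varphi_j(\bar z_j)\le1/4,\qquad |a|\le1/4 .$$

Imagine that every component is revised at time $t$. Consider any spell up to that time, omit the index $j$, and let $s^+$ be the revised value. Then

$$s^+-s=s\ell\rho+s\ell^2\rho^2,\qquad s^2-\bar z^2=4c^2-2s\rho-\rho^2 .$$

Integrating over the spell and using $s\ell\le1/4$, we obtain

$$\int\frac{s^2-z^2}{4}=\ell c^2-\frac{s\ell\rho}2-\frac{\ell\rho^2}4-\frac14\int(z-\bar z)^2\le\ell c^2-\frac{s^+-s}2-\frac18\int D .$$

Let $\hat\sigma$ be the value of $\sigma$ after the imagined revisions. Summing over spells gives

$$\int_0^t\frac{s_j^2-z_j^2}4\le c_j^2t-\frac12\hat\sigma_j-\frac18\int_0^tD_j. \tag{11}$$

The second inequality in (7) says that $\sum_jw_j[(s_j^2-z_j^2)/4-\sigma_j-2c_j+1]\ge0$. We integrate it and apply (11):

$$\sum_jw_j\Big(\int_0^t\sigma_j+\frac12\hat\sigma_j+\frac18\int_0^tD_j\Big)\le t\sum_jw_j(c_j-1)^2\le\Phi t. \tag{12}$$

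If $\sigma_j^-$ is the value just before $t$, then $\rho_j\ge-\sigma_j^-$ implies $\hat\sigma_j\ge(1-\ell s_j)\sigma_j^-\ge\frac34\sigma_j^-$. The actual value $\sigma_j(t)$ is either $\hat\sigma_j$ or $\sigma_j^-$. So $0\le\sigma(t)\le\frac43\hat\sigma$, and (12) yields (10) at time $t$.

At $t=\Theta$ all the revisions really occur, and (11) and (12) give (8) and (9). ∎

**Theorem 3.2** *One iteration of the main loop takes a point of $\mathcal N(\lambda)$ to a point $(x^+,y^+)$ of $\mathcal N((1-\beta)\lambda)$.*

*Proof.* The equation $y^+=Mx^++q$ follows from (2). Define

$$\delta_j=\Theta^{-1}\ln\big(s_j(\Theta)/2c_j\big).$$

Then $0\le\delta_j\le\Theta^{-1}\ln(1+\sigma_j(\Theta))$. By (9) and the choice of $\Theta$,

$$\|\delta\|_\infty\le1/104,\qquad\|\delta\|_1\le2\Phi. \tag{13}$$

Since $a\le\ln(1+a+a^2)$ for $|a|\le1/4$, summing over the revisions of $j$ gives

$$\int_0^\Theta\rho_j\le\Theta\delta_j\le\sigma_j(\Theta). \tag{14}$$

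Let $\tilde z=Q(\bar s-2e)$. Its $j$th component is the time average of both $z_j$ and $\bar z_j$. Convexity of $\varphi_j$ and (14) imply $\varphi_j(\tilde z_j)\le\bar s_j+\delta_j$. The numbers $a_\pm=(\bar s_j+\delta_j\pm\tilde z_j)/2$ are therefore positive, with product at least $c_j^2$. By (3),

$$x_j^+=\tfrac12x_j(1-\tfrac12\delta_j+a_+)>0,\qquad y_j^+=\tfrac12y_j(1-\tfrac12\delta_j+a_-)>0 .$$

The Cauchy–Schwarz inequality and $\sqrt{\pi_j}\le\frac65\nu_j$ give

$$\sqrt{x_j^+y_j^+}\ge\tfrac12\sqrt{\pi_j}\,(1-\tfrac12\delta_j+c_j)=\nu_j-\tfrac14\delta_j\sqrt{\pi_j}\ge(1-\tfrac13\delta_j)\nu_j .$$

As $\nu_j\ge(1-\beta)\lambda$, the new vector $d^+$ satisfies $d_j^+\le\delta_j/2$. From (13), $\|d^+\|_\infty\le1$ and $\|d^+\|_2^2\le\Phi/208=\beta^2n$.

It remains to bound the gap. The function $(x+u)^T(y+Mu)$ is convex in $u$, and $u$ is affine in $s$. By (3) and (8), its value at $s=\bar s$ is at most $\sum_j\pi_jc_j^2$. Using convexity again, and then (7),

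$$(x^+)^Ty^+\le\sum_j\pi_j\frac{1+c_j^2}2=\sum_j\nu_j^2+\frac14\sum_j\pi_j(c_j-1)^2\le\sum_j\nu_j^2+13\beta^2n\lambda^2 .$$

From (5),

$$\nu_j^2-(1-2\beta)^2\pi_j\le2\lambda\big(\beta\lambda+(\lambda-\sqrt{\pi_j})_+\big)\le2\lambda^2(\beta+d_j).$$

Since $\|d\|_1\le\beta n$ and $\beta\le1/12$, we conclude that

$$(x^+)^Ty^+\le\big(3(1-2\beta)^2+4\beta+13\beta^2\big)n\lambda^2\le3n(1-\beta)^2\lambda^2. \qquad ∎$$

We need neither a strictly feasible point of (1) nor strict complementarity. The following suffices.

**Assumption 1** *A number $R\ge1$ is known such that (1) has a solution $(x^*,y^*)$ with $\|x^*\|_\infty\le R$.*

We run the algorithm on the *enlarged problem*, the monotone LCP of order $2n$ with equations

$$y=Mx+x'+q,\qquad y'=2Re-x .$$

Put $\gamma=2(1+R\|M\|_\infty+\|q\|_\infty)$, and start from $x=Re$, $x'=\gamma e$. All $2n$ products lie in $[R\gamma/2,\,3R\gamma/2]$, so this point belongs to $\mathcal N(\lambda)$ with $\lambda^2=R\gamma/2$.

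**Theorem 3.3** *On the enlarged problem the algorithm stops after $O(\mathcal L/\beta)$ iterations, with*

$$(Mx+q)^T(x-\tilde x)\le\epsilon\qquad\text{for all }\tilde x\in[0,2R]^n. \tag{15}$$

*Under Assumption 1, $(x,y)$ is an $\epsilon$-solution of (1).*

*Proof.* The iteration count follows from the update of $\lambda$. By Theorem 3.2, the final point is positive and has $x^Ty+x'^Ty'\le\epsilon$. The left side of (15) equals $(y-x')^T(x-\tilde x)$, which is at most $x^Ty+x'^Ty'$.

Under Assumption 1, monotonicity gives $(x-x^*)^T(y-x'-y^*)\ge0$, so $x'^T(x-x^*)\le x^Ty$. Adding $x'^Ty'$ to both sides, we get $R\|x'\|_1\le x'^T(2Re-x^*)\le\epsilon$. Finally, $x'=y-Mx-q$. ∎

## 4 Technical Results

We now bound the cost of **improve**. We first show that large entries of $\sigma$ and $z$ occur rarely and in few places, and then explain how to locate them from the factors of $H$.

Halve $\{1,\dots,n\}$ repeatedly until singletons remain, and call the resulting index intervals *blocks*. There are $O(\log n)$ levels of blocks, and blocks on one level are disjoint. Given $\kappa\ge1$, a pair consisting of a window $I$ and a block $G$ is *loud* if

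$$\max\Big\{\Big\|\int_I\sigma_G\Big\|_2,\ \Big\|\int_Iz_G\Big\|_2\Big\}>\theta/\kappa .$$

**Lemma 4.1** *If $\kappa=\tilde O(1)$, there are $\tilde O(\Phi)$ loud pairs, and only $\tilde O(\Phi/\sqrt T)$ distinct blocks occur in them.*

*Proof.* Put $\psi_j=\sigma_j+\rho_j=\varphi_j(\bar z_j)-2c_j\ge0$ and $E_j=3(D_j+12\psi_j)$. By (9) and (14),

$$\int_0^\Theta\big(\|\sigma\|_1+\|E\|_1\big)=O(\Phi\Theta). \tag{16}$$

Since $\bar z_j^2=\psi_j^2+4c_j\psi_j$, we have

$$|z_j|\le\sigma_j+|\rho_j|+\sqrt{12\psi_j}+|z_j-\bar z_j|\le\sigma_j+\sqrt{E_j}.$$

Thus both $\|\sigma_G\|_2$ and $\|z_G\|_2$ are at most $\|\sigma_G\|_1+\|E_G\|_1^{1/2}$. Let $\eta=\theta/(2\kappa)$. Using Cauchy–Schwarz and $|I|<1/T$, we see that a loud pair satisfies

$$\text{(i)}\ \int_I\|\sigma_G\|_1>\eta\qquad\text{or}\qquad\text{(ii)}\ \int_I\|E_G\|_1>\eta^2T .$$

Apply (16) separately to each window length and each level of blocks. It shows that $\tilde O(\Phi)$ pairs satisfy (i) and $\tilde O(\Phi/T)$ pairs satisfy (ii).

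It remains to count the blocks occurring in (i). For such a block there is a first time $t$ at which $\|\sigma_G(t)\|_1>\eta T$. A revision increases $\sigma_j$ by at most $2s_j\ell(\rho_j)_+$, and this is at most the integral of $2\sigma_j|\rho_j|+12\psi_j$ over the spell. Before time $t$ we have $\sigma_j\le\eta T$ for $j\in G$, so $2\sigma_j|\rho_j|\le\sqrt{\eta T}\,(\sigma_j+\rho_j^2)$. Summing over all revisions in $G$ up to time $t$ gives

$$\eta T\le\big(1+\sqrt{\eta T}\big)\int_0^\Theta\big(\|\sigma_G\|_1+\|E_G\|_1\big).$$

By (16), each level contains $\tilde O(\Phi/\sqrt T)$ such blocks. ∎

A *separator tree* for $M$ is a rooted tree, with at most two children per node, whose nodes $r$ carry nonempty sets $S_r$ that partition $\{1,\dots,n\}$. Each edge of the graph of $M$ must lie within one node or join a node to an ancestor. We use the following notation.

- $V_r$ is the union of the sets in the subtree rooted at $r$.
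- $B_r$ is the set of vertices outside $V_r$ that are adjacent to $V_r$.
- $f_r=|S_r|+|B_r|$ and $W=\sum_rf_r^2$.
- $h$ is the largest total size of the sets on a path from a leaf to the root.

Note that $f_r\le h\le n\le W$.

Number the vertices in postorder, so that each $V_r$ is an interval ending with $S_r$. For $i\in S_r$, let $P(i)$ consist of the indices $j\ge i$ that lie in $r$ or in an ancestor of $r$. Then $|P(i)|\le h$, and the relation $j\in P(i)$ is transitive. The postorder numbering also gives

$$j\in P(i)\ \text{ and }\ i\le p\le j\quad\Longrightarrow\quad j\in P(p). \tag{17}$$

The next lemma collects standard facts about nested dissection [13].

**Lemma 4.2** *The factorization $H=LU$ costs $\tilde O(\sum_rf_r^\omega)$ operations, and a solve with either factor or its transpose costs $O(W)$. Column $i$ of $L^{-1}$ and row $i$ of $U^{-1}$ are supported on $P(i)$. If these vectors are known for the proper ancestors of $r$, they can be computed for all $i\in S_r$ in $\tilde O(hf_r^{\omega-1})$ operations.*

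*Proof.* The symmetric part of $H$ is positive definite, so every principal submatrix is nonsingular and no pivoting is needed. For a child $r'$ of $r$ we have $B_{r'}\subset S_r\cup B_r$. Eliminating $S_r$ therefore involves only a dense matrix indexed by $S_r\cup B_r$. Triangular factorization and inversion of order $f$ cost $\tilde O(f^\omega)$ [4]. This gives the first two bounds.

It also shows that $L_{ji}$ and $U_{ij}$ vanish unless $j\in P(i)$. By transitivity the inverses have the same property. Finally, with $S=S_r$ and $B=B_r$,

$$(U^{-1})_{S,\cdot}=U_{SS}^{-1}\big(I_{S,\cdot}-U_{SB}(U^{-1})_{B,\cdot}\big).$$

At most $h$ columns are nonzero, and we process them in groups of $f_r$. The same argument applies to $L^T$. ∎

Fix $K=O(\log n)$ sign vectors $\xi\in\{\pm1\}^n$. For each of them and each $p$, let $\xi^{[p]}$ be $\xi$ with the entries after the $p$th replaced by zero, and put

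$$g^p=2U^{-T}X^{-1}\xi^{[p]} .$$

The *record* of $p$ consists of column $p$ of $L^{-1}$ and the $K$ subvectors $g^p_{P(p)}$. It has $\tilde O(h)$ entries.

**Lemma 4.3** *After $\tilde O(W)$ operations of preparation, we can maintain a vector $b$, initially zero, so that each of the following costs $\tilde O(h)$ operations, given the record of $p$:*

*(a) change $b_p$;*

*(b) evaluate $\sum_{i\le p}\xi_ib_i$ and $\sum_{i\le p}\xi_i(Qb)_i$ for all $K$ sign vectors, at the current or any earlier value of $b$.*

*Proof.* Compute the vectors $g^n$, and maintain $\tilde b=L^{-1}Yb$. A change of $b_p$ alters at most $h$ entries of $\tilde b$. Triangularity gives $g^p_j=g^n_j$ for $j\le p$. For $j>p$, Lemma 4.2 and (17) show that $g^p_j=0$ unless $j\in P(p)$. Hence, by (6),

$$\sum_{i\le p}\xi_i(Qb)_i=\sum_{j\le p}g^n_j\tilde b_j+\sum_{j\in P(p),\,j>p}g^p_j\tilde b_j-\sum_{i\le p}\xi_ib_i .$$

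The middle sum has at most $h$ terms. The other two are kept in balanced trees of partial sums, at cost $O(\log n)$ per changed entry or query. Each stored number retains the list of its past values, so that an earlier value can be found by binary search. ∎

We can now prove the principal result of this section.

**Theorem 4.4** *Let $(x,y)\in\mathcal N(\lambda)$, and let the factors of $H$ be given. There is a randomized implementation of **improve** that, with probability at least $1/2$, returns the same $\bar s$ as the procedure of Section 2, uses the records of $\tilde O(1+\Phi/\sqrt T)$ distinct indices, and performs*

$$\tilde O(TW+\Phi h)$$

*operations apart from computing those records.*

*Proof.* We describe how integrals are evaluated, then how $\mathcal A$ is found, and then count the work. Draw the sign vectors independently and uniformly.

Write $Z(t)=\int_0^tz$, and store $Z_j(t_j)$ for each $j$. At each multiple $t^0$ of $1/T$, one back solve gives $Z(t^0)=Q\int_0^{t^0}(s-2e)$. We revise all components, and a second back solve gives $z(t^0)$. We then tabulate the signed partial sums of $Z(t^0)$, $z(t^0)$, $\int_0^{t^0}\sigma$, and $\sigma(t^0)$.

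Until the next multiple of $1/T$, we have

$$Z(t)=Z(t^0)+(t-t^0)z(t^0)+Q(tb-b').$$

Here $b$ is the sum of the increments of $s$ made after $t^0$, and $b'$ is the same sum with each increment multiplied by its time. The integral of $\sigma$ has the same form with $Q$ replaced by the identity. We maintain $b$ and $b'$ by Lemma 4.3, starting afresh at each $t^0$. Then $Z_j(t)$, $\xi_G^T\int_Iz_G$, and $\xi_G^T\int_I\sigma_G$ each cost $\tilde O(h)$ operations. They need only the records of the last index of the block and of the index preceding it.

To find $\mathcal A$, we treat each window $I$ ending at $t$ and each of the vectors $\chi=\int_I\sigma$ and $\chi=\int_Iz$. Say that a block $G$ *passes* if $|\xi_G^T\chi_G|>\theta$ for at least one sign vector. We test the block $\{1,\dots,n\}$, test both halves of every block that passes, and report the singletons that pass. A singleton $\{j\}$ passes exactly when $|\chi_j|>\theta$.

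For fixed $\chi$ and $G$, two errors are possible.

- The block fails although it contains $j$ with $|\chi_j|>\theta$. For any values of the other signs, at least one value of $\xi_j$ makes it pass. This error has probability at most $2^{-K}$.
- The block passes although $\|\chi_G\|_2\le\theta/\kappa$. By Hoeffding's inequality, this has probability at most $2K\exp(-\kappa^2/2)$.

Apply these bounds to the vectors $\chi$ generated by the deterministic procedure of Section 2, which do not depend on the signs. The number of pairs $(\chi,G)$ is polynomial in $n$. With suitable $K=O(\log n)$ and $\kappa=O(\sqrt{\log n})$, the probability that no error occurs is at least $1/2$. On this event, induction on $t$ shows that the implementation reproduces the deterministic procedure. Moreover, a block passes only if it forms a loud pair with the window.

There are $\tilde O(\Phi+T)$ windows. By Lemma 4.1, we make $\tilde O(\Phi+T)$ tests, on $\tilde O(1+\Phi/\sqrt T)$ distinct blocks. Each revision between multiples of $1/T$ belongs to a tested singleton. Tests and these revisions therefore cost $\tilde O((\Phi+T)h)$. The work at multiples of $1/T$ is $\tilde O(TW)$, and $h\le W$. The average $\bar s$ is accumulated at constant cost per revision. ∎

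A failed attempt does no harm. We abandon an attempt if it exceeds the bounds of Theorem 4.4 or if the resulting point is not in $\mathcal N((1-\beta)\lambda)$, and we then draw new signs. The expected number of attempts per iteration is at most two. The proof of Theorem 3.3 uses only membership in the neighborhoods, so the final output is always correct.

## 5 Arithmetic Complexity

A separator tree for $M$ gives one for the enlarged problem: place $x_j'$ in the same node as $x_j$. This at most doubles $n$, $h$, and each $f_r$, so we need not distinguish the two problems in our estimates.

**Theorem 5.1** *Suppose that Assumption 1 holds.*

*(a) Given a separator tree for $M$, an $\epsilon$-solution of (1) can be computed with $O(\mathcal L)$ factorizations and an expected total of $\tilde O\big(\mathcal L\,h\sum_rf_r^{\omega-1}\big)$ operations.*

*(b) Given a tree decomposition of the graph of $M$ with width $\tau\ge1$ and $O(n)$ bags, the expected total is $\tilde O(n\tau^{\omega-1}\mathcal L)$.*

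*Proof.* Take $\beta=1/12$ and $T=64$, so that $\Phi=O(n)$ and there are $O(\mathcal L)$ iterations. In each of them, compute $L^{-1}$ and $U^{-1}$ from the root downward by Lemma 4.2. The difference $g^p-g^{p-1}$ is a multiple of row $p$ of $U^{-1}$. A sweep over $p$ therefore produces all records in $\tilde O(nh)$ operations. By Theorem 4.4, **improve** costs a further $\tilde O(W+nh)$. Each of $W$, $nh$, and $\sum_rf_r^\omega$ is at most $h\sum_rf_r^{\omega-1}$, and (a) follows.

For (b), recall that for any vertex set $V$, deleting a suitable bag splits the graph induced on $V$ into two nonadjacent parts with at most $2|V|/3$ vertices each. Let $S_r$ be the part of that bag in $V=V_r$, padded to $\min(\tau+1,|V|)$ vertices, and recurse. Restricting the decomposition to each part and contracting redundant bags keeps the total work at $\tilde O(n\tau)$. The resulting tree has $O(n/\tau)$ nodes, with $f_r\le h=O(\tau\log n)$. Now apply (a). ∎

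For separable graphs we need a tree whose boundaries are also balanced. The construction is a standard one; compare [2].

**Lemma 5.2** *Fix $\alpha\in(0,1)$. For an $\alpha$-separable graph, we can find in $\tilde O(n)$ expected time a separator tree in which every node $r$ of depth $i$ has*

$$|V_r|\le n/2^i,\qquad f_r=O\big((n/2^i)^\alpha\big).$$

*Consequently $h=O(n^\alpha)$, and $\sum_rf_r^{\,l}=\tilde O(n+n^{l\alpha})$ for each fixed $l\ge1$.*

*Proof.* Suppose that $V_r$ and $B_r$ have been determined, and let $k=|V_r|+|B_r|$. Dissect the graph on $V_r\cup B_r$ recursively, and number its vertices in postorder. By (17), applied to this auxiliary dissection, any position $p$ has a set of $O(k^\alpha)$ vertices, including $p$, that meets every edge crossing that position.

Two nonatomic measures on an interval can be bisected simultaneously by making two cuts and grouping the pieces into two classes [12]. Regard each vertex as a unit segment, and apply this to $V_r$ and $B_r$; a scan finds the cuts. Deleting the two associated sets leaves two nonadjacent parts, each with at most half of $V_r$ and half of $B_r$. Let $S_r$ consist of the deleted vertices in $V_r$, with one added if there are none. The children receive the remaining vertices of $V_r$ in the two parts.

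For a child $r'$ we obtain $|B_{r'}|\le|B_r|/2+C_0k^\alpha$, with $C_0$ constant. The bound $|B_r|\le C(n/2^i)^\alpha$ follows by induction if

$$C/2+C_0(1+C)^\alpha\le2^{-\alpha}C,$$

which holds for large $C$. Separable graphs have linearly many edges [13], so each level takes $\tilde O(n)$ time. The last assertions follow by summing over the at most $2^i$ nodes of each depth $i\le\log_2n$. ∎

**Theorem 5.3** *Suppose that Assumption 1 holds and that the graph of $M$ is $\alpha$-separable. Then an $\epsilon$-solution can be computed in $\tilde O\big((n^{1+\alpha}+n^{\omega\alpha})\mathcal L\big)$ expected operations.*

*Proof.* Combine Theorem 5.1(a) with Lemma 5.2, taking $l=\omega-1$. ∎

This matches the cost of nested dissection when $\alpha\ge1/(\omega-1)$. For three-dimensional grids it gives the exponent $5/3$, where [7] gives $11/6$.

For planar graphs the exponent is still $3/2$. To go below it, we shorten the steps, which reduces the total number of corrections, and we compute a record only when it is first requested.

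**Theorem 5.4** *Suppose that Assumption 1 holds and that the graph of $M$ is $\frac12$-separable, for example planar. Then an $\epsilon$-solution can be computed in*

$$\tilde O\big(n^{5/4+1/(10-2\omega)}\mathcal L\big)$$

*expected operations.*

*Proof.* Use the tree of Lemma 5.2, so that $h=O(\sqrt n)$ and $W=\tilde O(n)$. Set

$$m=n^{1/(10-2\omega)}\le n^{1/4},\qquad \beta=\frac{m}{12\,n^{1/4}},$$

and let $T$ be the least power of two not less than $\max(64,m^2)$. Then $\Phi=O(m^2\sqrt n)$. We show that an iteration has expected cost $\tilde O(nm^2)$. There are $O(n^{1/4}\mathcal L/m)$ iterations, so this will prove the theorem.

Let $i_0$ be the least depth with $n/2^{i_0}\le m^2$. Call the nodes of smaller depth, and their vertices, *upper*. Call the sets $V_r$ at depth $i_0$ *pieces*. There are $O(n/m)$ upper vertices and $O(n/m^2)$ pieces. Each piece has a boundary of $O(m)$ upper vertices.

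We compute the columns of $L^{-1}$ and the rows of $U^{-1}$ for upper vertices only. By Lemma 4.2, the cost is

$$\tilde O\Big(\sqrt n\sum_{i<i_0}2^i(n/2^i)^{(\omega-1)/2}\Big)=\tilde O(n^{3/2}m^{\omega-3})=\tilde O(nm^2).$$

The factorization itself costs $\tilde O(n^{\omega/2})$, which is no larger because $m\le\sqrt n$.

Now let $b$ be supported on a piece $V$ with boundary $B$. Substitution within the piece gives $b^1=L_{VV}^{-1}b_V$ and $b^2=L_{BV}b^1$ in $\tilde O(m^2)$ operations. Extending both vectors by zeros, we have $Lb^1=b+b^2$, and so

$$L^{-1}b=b^1-L^{-1}b^2. \tag{18}$$

The last term combines $O(m)$ stored columns. Thus $L^{-1}b$ costs $\tilde O(m\sqrt n)$ operations. The same holds for $U^{-T}b$.

We next perform the sweep that generates the vectors $g^p$. It advances through the upper vertices one at a time, and through each piece in a single step by the analogue of (18). Along the way we store the records of the upper vertices. Before entering a piece, we also store the entries of the current vector in the ancestors of that piece. The sweep costs $\tilde O(n^{3/2}/m)$, which is $\tilde O(nm^2)$ because $\omega\ge2$.

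Suppose that the record of an index $p$ in a piece $V=\{p_0+1,\dots,p_1\}$ is requested. Column $p$ of $L^{-1}$ is given by (18). In

$$g^p=g^{p_0}+2U^{-T}X^{-1}\big(\xi^{[p]}-\xi^{[p_0]}\big),$$

the first term vanishes on $V$ and has been stored on the rest of $P(p)$. The second term is $U^{-T}$ applied to a vector supported on $V$. Each new record therefore costs $\tilde O(m\sqrt n)$, and we keep it for the rest of the attempt.

By Theorem 4.4, the remaining cost of an attempt is

$$\tilde O\Big(Tn+\Phi\sqrt n+\big(1+\Phi/\sqrt T\big)m\sqrt n\Big)=\tilde O(nm^2). \qquad ∎$$

The exponent is below $3/2$ for every $\omega<3$. It is less than $1.441$ for $\omega=2.372$, and it tends to $63/44$ as $\omega$ decreases to $9/4$.

Finally, consider the convex quadratic program

$$\min\ F(p)=\tfrac12p^TCp+c_0^Tp\quad\text{subject to}\quad Ap\ge b_0,\ \ p\ge0. \tag{19}$$

Its graph has one vertex for each variable and each constraint, $n$ in all. The edges correspond to the nonzeros of $A$ and the off-diagonal nonzeros of $C$. Writing equations as pairs of inequalities changes widths and separator sizes by at most a constant factor.

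**Corollary 5.5** *Suppose that (19) has an optimal solution $p^*$ with $\|p^*\|_\infty\le R$, where $R\ge1$ is known, and let $\Gamma\ge2$ bound the absolute values of the data. Under their respective graph hypotheses, and with $\mathcal L=\log(nR\Gamma/\epsilon)$, the bounds of Theorems 5.1, 5.3, and 5.4 hold for computing $p\ge0$ such that*

$$F(p)\le F(p^*)+\epsilon,\qquad\|(b_0-Ap)_+\|_1\le\epsilon .$$

*Proof.* On the box $0\le p\le2Re$, the function $F$ varies by at most $\Omega=6n^2R^2\Gamma$. Put $\vartheta=(1+\Omega)/\epsilon$ and

$$M=\begin{bmatrix}C&-\vartheta A^T\\ \vartheta A&0\end{bmatrix},\qquad q=\begin{bmatrix}c_0\\-\vartheta b_0\end{bmatrix}.$$

Neither (15) nor the operation counts require Assumption 1. Let $p$ be the first part of the computed $x$. In (15), take $\tilde x$ with first part $p^*$, and with second part equal to $2R$ on the constraints violated by $p$ and zero elsewhere. Convexity of $F$ and $Ap^*\ge b_0$ give

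$$F(p)-F(p^*)+2R\vartheta\,\|(b_0-Ap)_+\|_1\le\epsilon .$$

Both claims follow. ∎

## 6 Final Comments

Wright and Zhang [18] expected the reuse of factors to matter most for large problems. Theorem 5.1 gives this expectation a worst-case form. For every treewidth, a bit of accuracy in (1) costs as much as a polylogarithmic number of eliminations. A linear system with a positive semidefinite matrix becomes an instance of (1) when its variables are split, so a smaller power of $\tau$ would also give a faster solver for such systems.

The closest work on sparse problems is that of Dong, Lee, and Ye [8], who obtained $\tilde O(n\tau^2)$ operations per bit for linear programs. Gu and Song [10] lowered this to $\tilde O(n\tau^{(\omega+1)/2})$, and Gu, Song, and Zhang [11] treated quadratic programs. The bound for separable linear programs is due to Dong, Goranci, Li, Sachdeva, and Ye [7]. For linear programs these authors use a graph on the constraints alone. A decomposition of width $\tau$ for that graph gives one of width at most $\tau+1$ for ours. Their methods take short steps and update the factors as the scaling changes, whereas ours keeps the factors fixed throughout **improve**.

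For dense linear programs, the line of work begun by Cohen, Lee, and Song [6] has recently reached matrix multiplication time for every $\omega$ [17]. That paper uses a matrix inverse to set up a nonlinear fixed-point equation and solves it by coordinate mirror descent. Our inner loop is of the same kind, and we do not claim that principle as new. Multiplicative coordinate updates for linear problems go back at least to Grigoriadis and Khachiyan [9], and $\varphi_j$ is the smoothing function of Chen and Harker [5]. Random sketches for detecting large changes appear in [3, 8], and [8] also exploits the path structure of inverse factors. The additions here are a revision rule that depends only on window integrals, the two counts in Lemma 4.1, and their use with fixed sparse factors.

Three limitations remain. We do not reach the nested dissection exponent $\omega/2$ for planar graphs. Our analysis counts exact operations and does not address rounding errors. Our constants were chosen to simplify the proofs, and the method has not been tested numerically.
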